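\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[titletoc,title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Fr}{\mathsf{Fr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{The Artificial Phase Transition of Dominated Coupling from the Past for Gibbs Hard-Sphere Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dominated coupling from the past (dominated CFTP) is the standard way to draw perfect samples of the Gibbs hard-sphere model. In simulations it abruptly becomes infeasible at a certain activity, a phenomenon known as the artificial phase transition. We prove that this transition exists in every dimension, and we locate it in high dimensions. Let $\lambda$ and $z$ be the mean numbers of reference Poisson points in the whole space and in one exclusion ball. In every dimension $d$ and for all large $z$, the algorithm of Kendall and M{\o}ller needs $\exp(\varOmega(\lambda/\log z))$ steps, exponentially more than importance sampling based rejection. For large $d$ it needs $O(\lambda\log\lambda)$ steps if $z\le e-\varepsilon$, and $\exp(\varOmega(\lambda))$ steps if $e+\varepsilon\le z\le e^{d/4000}$. In the latter range no improvement of the bounding processes can help. We prove that the birth-and-death dynamics has spectral gap at least $1/2$, and yet two stationary copies driven by the same births and deaths remain distinct for a time exponential in the volume.
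\end{abstract}

\section{Introduction}
A Gibbs hard-sphere model is a Poisson process of spheres conditioned on the absence of overlaps. The most widely used perfect sampler for it is the dominated CFTP algorithm of Kendall and M{\o}ller \cite{KM00}, which builds on \cite{PW96}. It follows an upper and a lower bound on a spatial birth-and-death process until the two coincide. Its output is always exact, so the practical question is how long it runs. This paper determines where it breaks down and why. Throughout, the \emph{activity} $z$ is the mean number of reference points within one sphere diameter of a given location, and $\lambda$ is their mean total number.\\

{\em Literature Review:}
The algorithm takes $O(\lambda\log\lambda)$ steps when $z<1$, and a variant with swap moves does so when $z<2$ \cite[Theorem 4.1]{Hub12}; see also \cite{FFG02}. Huber, Villella, Rozenfeld and Xu \cite{HVRX12} improved the first bound in the plane and located the \emph{artificial phase transition} by computer experiments. Moka, Juneja and Mandjes \cite{MJM} proposed an importance sampling (IS) based rejection sampler and argued that it outperforms dominated CFTP at high density. They proved an exponential lower bound for a weakened algorithm, their Method~1, whose lower process stays empty until the entire dominating configuration is free of overlaps. For the algorithm used in practice, their Method~2, the evidence was numerical. We know of no superpolynomial lower bound for it at any activity.

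Chanal and Krauth \cite{CK10} found that more refined bounds extend the range of CFTP for hard disks. The ultimate obstacle is \emph{damage spreading}: the coupled trajectories themselves may fail to meet. It has been observed numerically inside the fluid phase of hard disks \cite{BCK10,HK24}, and in spin glasses \cite{BCK10,PB26}. To our knowledge it has not been proved for hard spheres.

The model itself is well behaved far beyond these activities. Michelen and Perkins \cite{MP23} proved uniqueness for $z<e$. Starting from a spectral gap criterion of Kondratiev, Kuna and Ohlerich \cite{KKO13}, G\"obel et al.\ \cite{GJMPPS26} proved strong spatial mixing up to $z=(e/2+o(1))^{d/2}$. The perfect sampler of Anand et al.\ \cite{AGPP23}, which is not based on CFTP, is efficient under this property.\\

{\em Our Contributions:}
\begin{itemize}
\item We prove that the transition exists in every dimension. For all large $z$, dominated CFTP takes $\exp(\varOmega(\lambda/\log z))$ steps (Theorem~\ref{thm:high}). This establishes, for the Kendall--M{\o}ller algorithm, the superiority of IS based rejection at high density that was reported in \cite{MJM}.
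\item We prove that the critical activity tends to $e$ as $d\to\infty$. Below $e-\varepsilon$ the number of steps is $O(\lambda\log\lambda)$ (Theorem~\ref{thm:fast}). From $e+\varepsilon$ up to an activity exponential in $d$, it is exponential in $\lambda$ (Corollary~\ref{cor:all}).
\item We prove that damage spreads in this second range, although the dynamics mixes rapidly (Theorem~\ref{thm:damage}). The lower bound therefore applies to \emph{every} CFTP algorithm built on the standard coupling, even one that could follow all initial states at no cost.
\end{itemize}

{\em Organization:}
Section~\ref{sec:prel} defines the model and the algorithm. Section~\ref{sec:high} treats high activities in a fixed dimension, and Section~\ref{sec:dim} treats high dimensions. Section~\ref{sec:con} lists what remains open. The theorems are proved in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
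Spheres have unit diameter and centers in the torus $\TT=(\mathbb{R}/\ell\mathbb{Z})^d$. Write $B(x,r)$ for an open ball and $B(x)=B(x,1)$. Let $\gamma$ be the volume of $B(x)$ and let $m$ be Lebesgue measure divided by $\gamma$, so that $m(B(x))=1$. Two points \emph{overlap} if their distance is less than $1$, and a \emph{packing} is a configuration without overlaps. The \emph{free region} of a configuration $X$ is
\[
\Fr(X)=\{y\in\TT:\dist(y,X)\ge1\}.
\]
The hard-sphere model $\mu$ is the Poisson process with intensity measure $zm$ conditioned to be a packing, and $\lambda=z\,m(\TT)$. The fixed radius torus model of \cite{MJM}, with radius $\bar r/\lambda^\eta$ on the unit torus, corresponds to
\begin{equation}\label{eq:dict}
\ell=\lambda^\eta/(2\bar r),\qquad z=\gamma(2\bar r)^d\lambda^{1-\eta d}.
\end{equation}

\emph{Births} form a Poisson process on $\TT\times\mathbb{R}$ with intensity $z\,m(\dd y)\,\dd t$, and they have independent exponential lifetimes of mean one. The \emph{dominating process} $D(t)$ is the set of points alive at time $t$. The \emph{hard-sphere dynamics} $X(t)$ accepts a birth $y$ if and only if $y\in\Fr(X(t-))$, and it loses points when they die. It is reversible with respect to $\mu$. Initial points that do not belong to $D$ receive independent exponential lifetimes. In the \emph{standard coupling}, all copies of the dynamics use the same births and lifetimes.

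The \emph{bounding processes} started at time $s$ have $U_s(s)=D(s)$ and $L_s(s)=\varnothing$. A birth is added to $U_s$ if it lies in the free region of $L_s$, and to $L_s$ if it lies in the free region of $U_s$. Deaths apply to both. We drop the subscript when $s=0$ and write $Q=U\setminus L$. Induction over the births gives the following properties.
\begin{itemize}
\item[(P1)] If $X(s)\subseteq D(s)$, then $L_s(t)\subseteq X(t)\subseteq U_s(t)$ for $t\ge s$. Starting earlier gives tighter bounds.
\item[(P2)] A point of $L$ overlaps no other point of $U$. In particular, $L$ is a packing.
\item[(P3)] A birth added to $Q$ lies in $\Fr(L)$ and overlaps a point of $Q$.
\end{itemize}

Let $\tau=\inf\{t\ge0:L(t)=U(t)\}$. By (P1) and stationarity, $\tau$ has the law of $\tau^*=\inf\{t:L_{-t}(0)=U_{-t}(0)\}$. Dominated CFTP doubles its horizon until it passes $\tau^*$, and then returns the common value of the two bounds at time $0$. We measure its cost by the expected number $\cT$ of births and deaths in $[-\tau^*,0]$. Up to a constant factor, this is the expected number of steps. The \emph{critical activity} $z_c(d)$ is the supremum of those $z$ such that, at every fixed smaller activity, $\cT$ is bounded by a polynomial in $\lambda$ as $\ell\to\infty$.

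\section{Dominated CFTP at High Activity}\label{sec:high}
\begin{theorem}\label{thm:high}
For every $d\ge1$ there are $z_0,\ell_0,c>0$ such that, for all $z\ge z_0$, $\ell\ge\ell_0$ and $t\ge0$,
\[
\pp(\tau\le t)\le(t+3)\exp(-c\lambda/\log z).
\]
Consequently $\cT\ge\exp(c\lambda/(3\log z))$, and $z_c(d)<\infty$.
\end{theorem}

The theorem is uniform in $z$, so it covers the regime $\eta d<1$ of \eqref{eq:dict}, where $z\to\infty$. Coalescence is certain once $D$ is empty, which takes expected time $e^{O(\lambda)}$. The exponent is thus correct up to a factor $O(\log z)$.

We now compare with the IS based rejection sampler. By \cite[Sections 4.2--4.4]{MJM}, its expected number of iterations is $\ee[\delta_N]/\mathcal{P}$. Here $N$ is Poisson with mean $\lambda$, $\mathcal{P}\ge e^{-\lambda}$ is the non-overlapping probability, and
\[
\delta_n=\prod_{i=1}^{n}\big(1-(i-1)/n_0\big)^+,\qquad n_0=2^d\lambda/z .
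\]
Each iteration generates fewer than $n_0+1$ spheres. For large $z$ and $\ell$, the expected number of iterations is at most $\sum_{n<n_0+1}\lambda^n/n!\le(ez)^{2n_0}$. This gives the following.

\begin{corollary}\label{cor:is}
Fix $d$. For all large $z$ and $\ell$, IS based rejection generates $\exp(O(\lambda\log z/z))$ spheres on average, which is exponentially fewer than dominated CFTP. In particular, if $\eta d<1$, the two costs are $\exp(O(\lambda^{\eta d}\log\lambda))$ and $\exp(\varOmega(\lambda/\log\lambda))$, respectively.
\end{corollary}

\section{The Critical Activity in High Dimensions}\label{sec:dim}
In high dimensions, exclusion balls that are not nearly concentric have very small intersections. One then expects the densities $u$ and $l$ of the bounding processes to satisfy $u=ze^{-l}$ and $l=ze^{-u}$. These equations force $u=l$ exactly when $z\le e$; the same recursion gives the number $e$ in \cite{KS81,MP23}. The calculation ignores the geometry. Balls in $\mathbb{R}^d$ have polynomial volume growth, so any approximation by a tree fails after a time that does not grow with $\ell$. The next two theorems show that the prediction nevertheless holds uniformly in the volume.

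\begin{theorem}\label{thm:fast}
For every $\varepsilon\in(0,1)$ there is $d_0$ such that, for $d\ge d_0$, $\ell\ge\ell_0(d)$ and $z\le e-\varepsilon$,
\[
\pp(\tau>t)\le\lambda\exp\big(-\varepsilon(t-d^2)/30\big),\qquad t\ge0 .
\]
Consequently $\cT=O(\lambda\log\lambda)$.
\end{theorem}

\begin{theorem}\label{thm:damage}
For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, $\ell\ge\ell_0(d)$ and $e+\varepsilon\le z\le e^{d/4000}$. Let $X(0)$ and $Y(0)$ be independent samples of $\mu$, independent of the future births, and let them evolve under the standard coupling. Then, for some $c=c(d)>0$,
\[
\pp\big(X(t)=Y(t)\big)\le(t+2)e^{-c\lambda},\qquad t\ge0 .
\]
\end{theorem}

In this range the dynamics has spectral gap at least $1/2$ (Lemma~\ref{lem:gap}, essentially due to \cite{KKO13}). Since $\mu(\{\varnothing\})\ge e^{-\lambda}$, the dynamics started from the empty configuration is within total variation distance $e^{(\lambda-t)/2}$ of $\mu$ at time $t$. So the laws converge quickly while the trajectories stay apart.

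The pair $(X,Y)$ is not monotone, and we have no description of its joint law. The proof avoids the need for one. If $q\in X\setminus Y$, then every birth in $B(q)\cap\Fr(Y)$ creates a point of $Y\setminus X$. The rate of such births depends on the configuration $Y$ alone, and $Y$ is stationary. We use the spectral gap to show that this rate exceeds the death rate at essentially all places and times. Thus rapid mixing is itself the tool that proves slow coupling.

Let $\sigma$ be the first time at which the trajectories started from all packings contained in $D(0)$ agree. Then $\sigma\le\tau$ by (P1). A CFTP algorithm that uses $D$ and the standard coupling stops only after certifying such an agreement. Its horizon is therefore stochastically at least $\sigma$, however the certificate is obtained.

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{thm:damage},
\[
\pp(\tau\le t)\le\pp(\sigma\le t)\le(t+\lambda+2)e^{-c\lambda}+2\lambda e^{-\lambda}.
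\]
Hence every such algorithm has a horizon $\exp(\varOmega(\lambda))$ with high probability. Moreover,
\[
\lim_{d\to\infty}z_c(d)=e .
\]
\end{corollary}

To see this, start $X$ and $Y$ at time $-\lambda$. Except with probability $2\lambda e^{-\lambda}$, all their initial points are dead by time $0$. Then $X(0),Y(0)\subseteq D(0)$, and $\sigma\le t$ implies $X(t)=Y(t)$. The limit follows by combining this bound with Theorem~\ref{thm:fast}.

\section{Conclusion}\label{sec:con}
Dominated CFTP for hard spheres has an artificial phase transition in every dimension. In high dimensions the transition occurs at $z=e+o(1)$, exponentially far below any possible phase transition of the model, and it is caused by the coupling itself. A CFTP sampler that passes this point must change the dynamics or the way its copies are coupled.

Several questions remain. We have not analysed the swap chain of \cite{Hub12}. We do not know whether the cost is monotone in $z$. In particular, activities between $e^{d/4000}$ and $z_0(d)$ are not covered, and we have not shown that a fixed dimension has only one transition. Damage spreading for hard disks is also still unproved.

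\begin{appendices}
\section{Proofs}\label{sec:proofs}
We begin with three elementary facts. First, with $\kappa=e^{-d/200}$,
\begin{equation}\label{eq:lens}
m(B(x)\cap B(y))\le\kappa\ \text{ if }|x-y|\ge\tfrac15,\qquad\int m(B(x)\cap B(y))\,m(\dd y)=1 .
\end{equation}
The inequality holds because the intersection lies in a ball of radius $\sqrt{0.99}$.

Second, a packing has at most $(2r+1)^d$ points in a ball of radius $r$. Hence the part of $B(x)$ within distance $1/4$ of a packing has measure at most $(7/8)^d\le\kappa$.

Third, call a sequence of births a \emph{chain} if their birth times are monotone and consecutive members overlap. In a time window of length $t$, the expected number of chains of length $k$ that start in $B(x)$ and have a given time direction is
\begin{equation}\label{eq:chain}
(zt)^k/k!\le(ezt/k)^k .
\end{equation}

Both lower bounds use a block construction with a length $s$ and a duration $T$. If $\ell\ge100s$, there are points $o_1,\dots,o_n\in\TT$, with $n\ge(\ell/(40s))^d$, such that
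\[
|o_{i+1}-o_i|\le s,\qquad|o_i-o_{i'}|\ge20s\ \text{ if }|i-i'|\ge41 .
\]
To obtain them, take a Hamiltonian path in a grid of spacing $20s$ and cut each edge into $20$ equal parts.

A \emph{site} is a pair $(i,j)$ with $1\le i\le n$ and $j\ge0$. Its \emph{window} is $I_j=((j-1)T,jT]$. Each site will be declared occupied or vacant. A vacant site $(i,j)$ is a \emph{defect} if $j=0$, or if $(i',j-1)$ is occupied for some $|i'-i|\le1$. A finite set of sites is \emph{sparse} if its first coordinates are congruent modulo $41$. The next lemma is a version of the contour argument for oriented percolation \cite{Dur84}.

\begin{lemma}\label{lem:peierls}
Suppose that every defect has at least one of three types. Suppose also that, for each type and each sparse set $S$, all sites of $S$ are defects of that type with probability at most $p^{|S|}$. If $p$ is below an absolute constant $p_*$, then for an absolute constant $c_*>0$,
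\[
\pp(\text{all sites of row $J$ are vacant})\le(J+1)p^{c_*n}.
\]
\end{lemma}
\begin{proof}
Summing over assignments of types, a sparse set $S$ consists of defects with probability at most $\bar p^{\,|S|}$, where $\bar p=3p^{1/3}$.

Add an occupied row $-1$, draw the sites as unit squares, and suppose that row $J$ is vacant. Orient each side shared by an occupied and a vacant square so that the occupied square is on its right. In-degrees equal out-degrees at interior vertices, and one more side leaves the left boundary than enters it. Hence there is a self-avoiding oriented path from the left boundary to the right boundary.

Let the path have $k\ge n$ steps, of which $k_E$ go east and $k_V$ are vertical. It has fewer than $2k_E$ horizontal steps, and so at most $2k_E$ vertical runs. The square above an east step is a defect. For two consecutive vertical steps, the vacant square next to the upper one is a defect. So at least $k_E+(k_V-2k_E)^+\ge k/4$ steps exhibit a defect. The path therefore determines at least $k/16$ distinct defects, and a sparse set of at least $k/656$ of them. The probability in question is at most $(J+1)\sum_{k\ge n}3^k\bar p^{\,k/656}$.
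\end{proof}

We will often check the hypothesis by the following \emph{product rule}. Suppose that each site $(i,j)$, $j\ge1$, carries a positive supermartingale of finite variation on its window, which jumps only at births and deaths in $B(o_i,9s)$. Two sites of a sparse set have disjoint windows or no common jumps. Hence the product of these supermartingales, each divided by its initial value, is a supermartingale. By Markov's inequality, the probability that each of them ends at $1/p$ times its initial value or more is at most $p^{|S|}$.

\subsection{Proof of Theorem~\ref{thm:high}}
Constants in this subsection depend only on $d$, and $z$ is large. Put $L(t)=\varnothing$ and $U(t)=D(t)$ for $t<0$. Take
\[
s=3,\qquad C_0=47^d,\qquad k_0=\lfloor c_1z/\log z\rfloor,\qquad T=k_0/(8C_0)\ge2,
\]
where $c_1$ is small. Declare $(i,j)$ occupied if, during $[jT-1,jT]$, the process $L$ has no point in $B(o_i,10)$ and some birth occurs in $B(o_i,9)$. Such a birth enters $U$ but not $L$. Thus $\tau\le t$ implies that row $\lceil t\rceil+1$ is vacant. By Lemma~\ref{lem:peierls}, it suffices to find three types with $p=\exp(-cz/\log z)$.\\

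\noindent{\bf Type A: voids.}
Site $(i,j)$ has type A if no birth occurs in $B(o_i,9)$ during $[jT-1,jT]$, or if the following holds for some $o\in\{o_{i-1},o_i,o_{i+1}\}$ and $a\in\{10,20\}$. There are $k\le k_0$ births $y_1,\dots,y_k\in B(o,a)$, at times $t_1<\dots<t_k$ in $I_j$, such that the disjoint sets
\[
F_h=\big(B(o,a-1)\cap B(y_h)\big)\setminus\textstyle\bigcup_{g<h}B(y_g)
\]
have total measure at least $2^{-d}$, and for each $h$ no point with lifetime above $1$ is born in $F_h$ during $[t_h-1,t_h)$.

By the Mecke formula, type A has probability at most
\[
e^{-z}+6\sum_{k\le k_0}(20^dzT)^k\exp(-2^{-d}z/e)\le e^{-cz}
\]
if $c_1$ is small. The event depends only on births in $B(o_i,23)$ during $[(j-1)T-1,jT]$. It is therefore independent across the sites of a sparse set whose rows have the same parity, and we may take $p=e^{-cz/2}$.\\

\noindent{\bf Type B: many acceptances.}
Site $(i,j)$, $j\ge1$, has type B if more than $k_0$ points of $B(o_i,23)$ are added to $L$ during $I_j$. Since $L$ has at most $C_0$ points in this ball, more than $k_0-C_0$ of its points die there during $I_j$. If $N_t$ counts these deaths, then $\exp(N_t-2C_0t)$ is a supermartingale. The product rule gives $p=e^{-k_0/2}$.

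Suppose that $(i,j)$, $j\ge1$, has neither type A nor type B, and let $o,a$ be as above. We claim that, for $t_0\in[(j-1)T,jT]$,
\begin{equation}\label{eq:retreat}
L\text{ avoids }B(o,a)\text{ on }[t_0-1,t_0]\quad\Longrightarrow\quad L\text{ avoids }B(o,a-1)\text{ on }[t_0,jT].
\end{equation}
Otherwise, list the points $y_1,\dots,y_k$ added to $L$ in $B(o,a)$ after $t_0$, up to the first one in $B(o,a-1)$. Then $k\le k_0$, and $\bigcup_hF_h\supseteq B(o,a-1)\cap B(y_k)$ contains a ball of radius $1/2$. During $[t_h-1,t_h)$ we have $F_h\subseteq\Fr(L)$. A point born in $F_h$ during this interval therefore enters $U$, and it would block $y_h$ if its lifetime exceeded $1$. So the site has type A, a contradiction.\\

\noindent{\bf Type C: no invasion.}
Suppose that $j\ge1$ and that some $(i',j-1)$ with $|i'-i|\le1$ is occupied. Take the smallest such $i'$ and put $o=o_{i'}$. Site $(i,j)$ has type C if $L$ avoids $B(o,9)$ throughout $I_j$, but does not avoid $B(o,20)$ on any unit subinterval of $I_j$.

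Every defect has one of the three types. A defect in row $0$ has type A. If a defect with $j\ge1$ had none of the types, then by \eqref{eq:retreat} $L$ would avoid $B(o,9)$ throughout $I_j$. It would then avoid $B(o,20)$ on some unit subinterval. By \eqref{eq:retreat} again, it would avoid $B(o,19)\supseteq B(o_i,10)$ on $[jT-1,jT]$, and the site would be occupied.

It remains to bound type C. Tile space by cubes of diameter $\zeta=1/100$. Let $G_1,\dots,G_M$ be those that meet $B(o,20)$, ordered by the distance of their centers from $o$. Call a cube \emph{lit} if it contains a point of $U$, and let $k$ be the largest index such that $G_1,\dots,G_k$ are all lit. Assume that $L$ avoids $B(o,9)$.

If $k<M$, we claim that the points of $L$ that overlap a point of $G_{k+1}$ lie in a deterministic set $E_k$, which is contained in an open ball of radius $1/2$. Let $w$ be the center of $G_{k+1}$ and $a=|w-o|$. If $a\le7$, take $E_k=\varnothing$. If $a>7$, all cubes that meet $B(o,a-\zeta)$ are lit. Every point of $B(o,a+1-5\zeta)$ then overlaps points of $U$ in two different cubes, so by (P2) it is not in $L$. We may therefore take
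\[
E_k=B(w,1+\zeta)\setminus B(o,a+1-5\zeta).
\]
Let $\omega=(w-o)/a$. If $w+\xi\in E_k$, expanding $|a\omega+\xi|^2\ge(a+1-5\zeta)^2$ gives $\langle\xi,\omega\rangle\ge1-6\zeta$. Hence $|\xi-\omega|^2\le14\zeta+\zeta^2<1/4$, which proves the claim. In particular, $L$ has at most one point in $E_k$. The same use of (P2) shows that $L$ avoids $B(o,20)$ when $k=M$.

For a large constant $A$, define
\[
h=\begin{cases}A^{2k},&k<M,\ L\cap E_k\ne\varnothing,\\ A^{2k+1},&k<M,\ L\cap E_k=\varnothing,\\ A^{2M}e^{(M+1)\vartheta},&k=M,\end{cases}
\]
where $\vartheta$ is the length of the current stay in $\{k=M\}$ within $I_j$. Stop when $\vartheta=1$ or when $L$ enters $B(o,9)$.

The index $k$ decreases at rate at most $M$. In the first case, the point of $L\cap E_k$ dies at rate $1$, and this multiplies $h$ by $A$. In the second case, every birth in $G_{k+1}$ enters $U$ and multiplies $h$ by at least $A$, while births in $E_k$ occur at rate at most $z$. No other event decreases $h$. The drift of $h$ in the three cases is therefore at least
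\[
(A-1-M)h,\qquad\big(z[(A-1)m(G_1)-1]-M\big)h,\qquad h .
\]
For $A$ large, each of these is at least $1$. Also $h\le h^*:=A^{2M}e^{M+1}$. Hence the stopped process $(2h^*-h)e^{t/(2h^*)}$ is a positive supermartingale. For a site of type C it is not stopped before the end of the window, so the product rule gives $p=2e^{-T/(2h^*)}$.

Since $n$ is at least a constant times $\lambda/z$, Lemma~\ref{lem:peierls} gives the bound on $\pp(\tau\le t)$. The bound on $\cT$ follows by taking $t=\exp(c\lambda/(2\log z))$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}
Here $z\le3$. Call a family of events \emph{negligible} if their probabilities are at most $\exp(-e^{cd})$ for all large $d$, uniformly in $z$, $\ell$, location and time. The constant $c>0$ may depend on $\varepsilon$ and on auxiliary constants that do not depend on $d$. Define
\[
r_U(x,t)=z\,m\big(B(x)\cap\Fr(L(t))\big),\qquad r_L(x,t)=z\,m\big(B(x)\cap\Fr(U(t)\setminus B(x,\tfrac14))\big).
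\]
The first is the rate at which $U$ gains points in $B(x)$. The second is the corresponding rate for $L$, provided that $U$ has no point in $B(x,1/4)$.

\begin{lemma}\label{lem:step}
Let $\alpha,\beta\in[0,3]$ and $\delta>0$. Suppose that $\{r_L(x,t)<\alpha\}$ and $\{r_U(x,t)>\beta\}$ are negligible for $t\ge t_0$. Then there is $\Delta=\Delta(\delta)$ such that $\{r_L(x,t)<ze^{-\beta}-\delta\}$ and $\{r_U(x,t)>ze^{-\alpha}+\delta\}$ are negligible for $t\ge t_0+\Delta$.
\end{lemma}
\begin{proof}
Fix a small $\delta'>0$. Call $(y,s)\in B(x)\times(t-\Delta,t]$ \emph{irregular} if $r_L(y,s)<\alpha$, or $r_U(y,s)>\beta$, or $D(s)$ meets $B(y,1/4)$. Outside a negligible event, the irregular pairs have measure at most $\delta'$. For the first two conditions this follows from Markov's inequality. For the third, the measure is at most $\Delta4^{-d}$ times a Poisson variable of mean $z(1+\Delta)(5/4)^d$, and the event that this variable exceeds $2^d$ is negligible.

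In this proof lifetimes are revealed at birth. For $V\in\{U,L\}$, let $V_s$ consist of the points outside $B(x,1/4)$ that are added to $V$ during $(t-\Delta,s]$ and survive until $t$. Put $F_V(s)=m(B(x)\cap\Fr(V_s))$. Then $F_V(t-\Delta)=1$ and
\[
\dd F_V(s)=-e^{s-t}\int_{B(x)\cap\Fr(V_s)}r(y,s)\,m(\dd y)\,\dd s+\dd M(s).
\]
Here $r(y,s)\in[0,3]$ is the rate at which $V$ gains points in $B(y)\setminus B(x,1/4)$, and $M$ is a martingale. By \eqref{eq:lens}, its jumps are at most $\kappa$ and its predictable quadratic variation is at most $3\Delta\kappa$. Freedman's inequality \cite{Fre75,DvZ01} gives
\[
\pp(\sup|M|>\delta')\le2\exp\big(-\delta'^2/(2\kappa(3\Delta+\delta'))\big),
\]
which is negligible.

At regular pairs, $r\le\beta$ if $V=U$, and $r\ge\alpha-3\cdot4^{-d}$ if $V=L$. We integrate the resulting linear differential inequalities. The integrating factors are monotone and bounded by absolute constants, so outside a negligible event,
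\[
F_U(t)\ge e^{-\beta}-C\delta',\qquad F_L(t)\le\exp\big(-\alpha(1-e^{-\Delta})\big)+C\delta',
\]
with $C$ absolute.

Finally, $r_U(x,t)\le zF_L(t)$ and $r_L(x,t)\ge z(F_U(t)-\Sigma)$. Here $\Sigma$ is the sum of $m(B(x)\cap B(w))$ over the points $w\in D(t)\setminus B(x,1/4)$ born before $t-\Delta$. This Poisson sum has mean at most $3e^{-\Delta}$ and terms at most $\kappa$, so $\{\Sigma>3e^{-\Delta}+\delta'\}$ is negligible. Choose $\Delta$ large and $\delta'$ small.
\end{proof}

\noindent{\bf Decay to a very low density.}
Let $g(v)=ze^{-v}$. Then $0\le(g\circ g)'=zge^{-g}\le z/e\le1-\varepsilon/e$. The fixed point $\rho$ of $g$ satisfies $\rho e^\rho=z$, and so $\rho\le1-\varepsilon/(2e)$. Start from $(\alpha,\beta)=(0,z)$ and apply Lemma~\ref{lem:step} repeatedly, with a small $\delta$ and truncating to $[0,z]$. After a number of steps depending only on $\varepsilon$, we find that $\{r_U(x,t)>1-\varepsilon/8\}$ is negligible for $t\ge t_*(\varepsilon)$. The function $r_U(\cdot,t)$ is $3d$-Lipschitz. A union bound over a net of size $e^{O(d\log d)}$ shows that $\{\sup_{x\in B(0)}r_U(x,t)>1-\varepsilon/10\}$ is also negligible.

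Let $q(t)=\ee|Q(t)\cap B(0)|\le3$. By (P3), $Q$ gains points at rate at most $\sum_{w\in Q(t)}r_U(w,t)$. Translation invariance, the inclusion $Q\subseteq D$ and the Cauchy--Schwarz inequality give
\[
q'(t)\le-\frac{\varepsilon}{10}\,q(t)+\exp(-e^{cd}),\qquad t\ge t_* .
\]
With $s=d^2$ and $d$ large, it follows that
\begin{equation}\label{eq:seed}
q(s/2)\le e^{-\varepsilon s/25}.
\end{equation}

\noindent{\bf Exponential decay.}
Condition on the evolution up to time $t$, without revealing remaining lifetimes. We show that $|Q(t+s)|$ has conditional mean at most $e^{-\varepsilon s/30}|Q(t)|$. Put $n=20s$ and $\Lambda=\bigcup_{w\in Q(t)}B(w,n)$.

By (P3), every point of $Q(t+s)\setminus Q(t)$ ends a chain that starts in $B(w)$ for some $w\in Q(t)$. By \eqref{eq:chain}, for $k\ge n$ the expected number of chains from $B(w)$ of length at least $k$ is at most $2^{1-k}$. Points outside $\Lambda$ thus contribute at most $2^{1-n}|Q(t)|$.

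Let $t'=t+s/2$. Call a point \emph{tainted} if it belongs to $U(t)$ and survives until $t'$, or if it is born after $t'$ and overlaps a tainted point that is alive at its birth. Form $\widetilde D$ by replacing $D(t)$ with an independent Poisson configuration and keeping the later births. Let $\widetilde L,\widetilde U$ be the bounding processes of $\widetilde D$ started at $t'$. By induction over the births after $t'$, untainted points of $\widetilde L$ belong to $L$, and untainted points of $U$ belong to $\widetilde U$. So the untainted points of $Q(t+s)$ lie in $\widetilde U(t+s)\setminus\widetilde L(t+s)$. This set is independent of the past and has intensity $q(s/2)m$. Its contribution in $\Lambda$ is at most $n^dq(s/2)|Q(t)|$.

A point of $U(t)$ survives until $t'$ with probability $e^{-s/2}$. Given this, it taints on average at most $2+3sn^d$ points by time $t+s$, and at most $2^{1-k}$ points at distance $k\ge n$ or more. We use the first bound for the points of $Q(t)$. For the packing $L(t)$, fix $w\in Q(t)$ and sum over shells around $w$. The expected number of points of $B(w,n)$ tainted by $L(t)$ is at most
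\[
e^{-s/2}\Big[(4n+1)^d(2+3sn^d)+\sum_{k\ge n}(2n+2k+3)^d2^{1-k}\Big]=e^{-s/2+O(d\log d)} .
\]
Together with \eqref{eq:seed}, these estimates bound the conditional mean of $|Q(t+s)|$ by
\[
\big(2^{1-n}+n^de^{-\varepsilon s/25}+e^{-s/2+O(d\log d)}\big)|Q(t)|\le e^{-\varepsilon s/30}|Q(t)| .
\]
Since $\ee|Q(0)|=\lambda$, the tail bound follows.

The number of births and deaths in a unit time interval has $L^2$ norm $O(\lambda)$. By the Cauchy--Schwarz inequality, $\cT\le O(\lambda)\sum_{k\ge0}\pp(\tau\ge k)^{1/2}=O(\lambda\log\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:damage}}
Set
\[
H=e^{d/4000},\qquad R=H^2,\qquad T=(3R)^{d+1},\qquad\delta=\varepsilon/100 .
\]
Then $z\le H$, $\kappa=H^{-20}$ and $T=e^{O(d^2)}$. We take $d$ large and $\ell\ge100R$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

For a measurable $a:\TT\to[0,H]$, let $\mu_a$ be the hard-sphere model with reference intensity $a\,\dd m$. Write $\nabla_yf(X)=f(X\cup\{y\})-f(X)$. The generator of the corresponding dynamics and its Dirichlet form are
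\[
\cL_af(X)=\int_{\Fr(X)}\nabla_yf(X)\,a(y)\,m(\dd y)-\sum_{w\in X}\nabla_wf(X\setminus\{w\}),\qquad
\cE_a(f)=\ee\int_{\Fr(X)}(\nabla_yf)^2a\,\dd m .
\]
The operator $\cL_a$ is bounded and self-adjoint on $L^2(\mu_a)$, and its kernel consists of the constants. Let $Kh(x)=\int_{B(x)}h\,\dd m$.

The first lemma is the criterion of \cite{KKO13}, evaluated for hard spheres as in \cite{GJMPPS26}. We include a proof because we need it on the torus.

\begin{lemma}\label{lem:gap}
For every $a:\TT\to[0,H]$ and $f\in L^2(\mu_a)$, we have $\operatorname{Var}_{\mu_a}(f)\le2\cE_a(f)$.
\end{lemma}
\begin{proof}
For $x\in\Fr(X)$, put $a_x=a1_{\TT\setminus B(x)}$ and $h(y)=a(y)1_{\Fr(X)}(y)\nabla_yf(X)$. Direct subtraction gives
\[
\nabla_x\cL_af=\cL_{a_x}\nabla_xf-\nabla_xf-Kh(x).
\]
Given $x\in\Fr(X)$, the law of $X$ is $\mu_{a_x}$, for which $\cL_{a_x}$ is nonpositive. Multiply by $-h(x)$, integrate over $x$ and take expectations. This yields
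\[
\ee(\cL_af)^2\ge\cE_a(f)+\ee\langle h,Kh\rangle_{L^2(m)} .
\]
The eigenvalues of $K$ are values of $\Gamma(\nu+1)(2/r)^\nu J_\nu(r)$, $r\ge0$, where $\nu=d/2$. The Bessel function satisfies $J_\nu>0$ on $(0,\nu]$ and $|J_\nu|\le1$. So all eigenvalues are at least $-\Gamma(\nu+1)(2/\nu)^\nu\ge-e^{-d/7}$. Hence $\ee(\cL_af)^2\ge(1-He^{-d/7})\cE_a(f)\ge\cE_a(f)/2$, and the spectral theorem completes the proof.
\end{proof}

The next argument follows Jenssen, Joos and Perkins \cite{JJP19}. It is the only place where the assumption $z\ge e+\varepsilon$ is used.

\begin{lemma}\label{lem:density}
The number $\rho=z\,\mu(x\in\Fr(X))$ is at least $1+10\delta$.
\end{lemma}
\begin{proof}
Let $f=z\,m(B(x)\cap\Fr(X\setminus B(x)))$. Given $X\setminus B(x)$, the partition function in $B(x)$ is at most $e^f$, so $B(x)$ is empty with probability at least $e^{-f}$. By Jensen's inequality, $\rho\ge ze^{-\ee f}$. Since $X$ has intensity at most $z$, \eqref{eq:lens} gives
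\[
\ee f\le\rho+z\,\ee\sum_{w\in X\cap B(x)}m(B(x)\cap B(w))\le\rho+z^2(5^{-d}+\kappa)=\rho+o(1).
\]
Thus $\rho e^\rho\ge(1-o(1))(e+\varepsilon)$. On the other hand, $(1+\varepsilon/10)e^{1+\varepsilon/10}\le e+0.6\varepsilon$.
\end{proof}

We weight disagreements by $\phi_v(y)=(R-|y-v|)^+$, and we put $\psi_v=\max(\phi_v,1/d)$. For $x\in B(v,R)$,
\begin{equation}\label{eq:tent}
K\phi_v(x)\ge(1-o(1))\psi_v(x).
\end{equation}
If $|x-v|<R/2$, this follows from $K\phi_v\ge\phi_v-1$. Otherwise, let $\xi$ be uniform in the unit ball and let $\xi_1$ be its component along $x-v$. Then $|x+\xi-v|\le|x-v|+\xi_1+1/R$, so
\[
K\phi_v(x)\ge\ee(\phi_v(x)-\xi_1)^+-1/R\ge\max\big(\phi_v(x),\ee\xi_1^+\big)-1/R .
\]
As $\ee\xi_1^+$ is of order $d^{-1/2}$, \eqref{eq:tent} follows.

Call a packing $X$ \emph{good at $o$} if
\begin{equation}\label{eq:good}
z\int_{B(x)\cap\Fr(X)}\phi_v\,\dd m\ge(1+8\delta)\psi_v(x)
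\end{equation}
whenever $|v-o|\le R$, $x\in B(v,R)$ and $\dist(x,X)\ge1/4$. Otherwise call it \emph{bad at $o$}.

\begin{lemma}\label{lem:good}
Under $\mu$, given any configuration outside $B(o,4R)$, the probability that $X$ is bad at $o$ is at most $e^{-H}$.
\end{lemma}
\begin{proof}
Fix $v$ with $|v-o|\le R$ and $x\in B(v,R)$, and let
\[
f(X)=\frac{z}{\psi_v(x)}\int_{B(x)\cap\Fr(X\setminus B(x,1/5))}\phi_v\,\dd m .
\]
This function depends only on $X\cap B(x,2)$. On $B(x)$ we have $\phi_v\le(d+1)\psi_v(x)$, so $0\le f\le H^2$. By Lemma~\ref{lem:density} and \eqref{eq:tent}, $\ee_\mu f\ge(1-o(1))(1+10\delta)$.

\emph{The conditional mean.} We first derive decay of covariances from the gap, by the method of \cite{BCC02}. Let $r=|y-x|\ge R$ and $g=1\{y\in\Fr(X)\}$. Run the stationary dynamics of any $\mu_a$ for time $t=k/(e^2H)$, where $k=\lceil r/3\rceil$.

Deleting all initial points and births outside $B(x,r/2)$ changes $f(X(t))$ only if a chain of length $k$ runs backward in time from $B(x,2)$. By \eqref{eq:chain}, this has probability at most $2^de^{-k}$. The same holds for $g$ and $B(y,r/2)$, and the two truncated dynamics are independent given $X(0)$. So the conditional covariance of $f(X(t))$ and $g(X(t))$ given $X(0)$ is at most $2^{d+2}H^2e^{-k}$ in absolute value. By Lemma~\ref{lem:gap}, the covariance of their conditional means is at most $H^2e^{-t}$ in absolute value. Therefore
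\[
|\Cov_{\mu_a}(f,g)|\le2^{d+3}H^2e^{-r/(23H)} .
\]

The conditional law in the lemma is $\mu_{a_0}$, where $a_s=z(1_{\TT\setminus A}+s1_A)$ for a set $A$ disjoint from $B(x,R)$. Also $\mu_{a_1}=\mu$. By the Georgii--Nguyen--Zessin formula,
\[
\frac{\dd}{\dd s}\ee_{\mu_{a_s}}f=\frac1s\Cov_{\mu_{a_s}}(f,|X\cap A|)=z\int_A\Cov_{\mu_{a_s}}\big(f,1\{y\in\Fr(X)\}\big)\,m(\dd y).
\]
The last expression is at most $\exp(-H/50+O(d^2))=o(1)$ in absolute value. Hence the conditional mean of $f$ is at least $1+9.5\delta$.

\emph{Concentration.} We use the argument of \cite{GM83,AS94} under $\mu_{a_0}$. By \eqref{eq:lens}, $|\nabla_yf|\le H^{-18}$ and $z\int(\nabla_yf)^2\dd m\le H^{-15}$. Let $\Phi(\theta)=\ee\,e^{\theta(\ee f-f)}$. For $0<\theta\le H^2$, Lemma~\ref{lem:gap} applied to $e^{\theta(\ee f-f)/2}$ gives
\[
\Phi(\theta)-\Phi(\theta/2)^2\le2\theta^2H^{-15}\Phi(\theta).
\]
Iterating, and using $\Phi(\theta2^{-j})^{2^j}\to1$, we get $\Phi(H^2)\le2$. So $f<1+9\delta$ with conditional probability at most $2e^{-\delta H^2/2}$.

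\emph{Uniformity.} Take an $H^{-4}$-net of the admissible pairs $(x,v)$, of size $e^{O(d^2)}$. Except with probability $e^{-H}$, we have $f\ge1+9\delta$ for every pair in the net. Moving $(x,v)$ to a nearest pair $(x',v')$ of the net changes each side of \eqref{eq:good} by $O(d/H)=o(1/d)$. If $\dist(x,X)\ge1/4$, then $X$ has no point in $B(x',1/5)$. Since $\psi_v\ge1/d$, \eqref{eq:good} follows.
\end{proof}

We now use the block construction with $s=R$ and the duration $T$ fixed above. For $j\ge1$, let $\beta_{ij}$ be the amount of time in $I_j$ during which $X$ or $Y$ is bad at $o_i$.

\begin{lemma}\label{lem:time}
For every $b>0$ and every sparse set $S$ of sites with $j\ge1$,
\[
\pp(\beta_{ij}\ge b\text{ for all }(i,j)\in S)\le e^{(1-b/8)|S|}.
\]
\end{lemma}
\begin{proof}
Let $\ee_i$ denote conditional expectation under $\mu$ given the configuration outside $B(o_i,4R)$. Let $\cE^{(i)}$ be the part of the Dirichlet form that comes from $y\in B(o_i,4R)$. Let $\chi_i$ be the indicator of being bad at $o_i$. By Lemmas~\ref{lem:gap} and~\ref{lem:good}, for every $g$,
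\[
\ee[g^2\chi_i]\le2\ee(g-\ee_ig)^2+2\ee[(\ee_ig)^2\chi_i]\le4\cE^{(i)}(g)+2e^{-H}\ee g^2 .
\]
Let $S_j$ be the set of $i$ with $(i,j)\in S$. The balls $B(o_i,4R)$, $i\in S_j$, are disjoint. Summing over them shows that the self-adjoint operator $\cL_z+\frac14\sum_{i\in S_j}\chi_i$ is bounded above by $|S_j|e^{-H}$. Apply the Feynman--Kac formula on successive windows, and multiply the operator norms. This gives
\[
\ee\exp\Big(\frac14\sum_{(i,j)\in S}\int_{I_j}\chi_i(X(t))\,\dd t\Big)\le\exp(Te^{-H}|S|)\le e^{|S|}.
\]
The same holds for $Y$. By the Cauchy--Schwarz inequality, $\ee\exp(\frac18\sum_S\beta_{ij})\le e^{|S|}$, whatever the joint law of $X$ and $Y$. Markov's inequality finishes the proof.
\end{proof}

Fix an absolute constant $b$ such that $p:=e^{1-b/8}<p_*$. Define the set of \emph{separated disagreements} and its weight by
\[
Z=\{q\in X:\dist(q,Y)\ge\tfrac14\}\cup\{q\in Y:\dist(q,X)\ge\tfrac14\},\qquad W(v,t)=\sum_{q\in Z(t)}\phi_v(q).
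\]
Declare $(i,j)$ occupied if $W(o_i,jT)\ge H^4$. The three types of defects are those with $j=0$, those with $j\ge1$ and $\beta_{ij}\ge b$, and those with $j\ge1$ and $\beta_{ij}<b$. Lemma~\ref{lem:time} handles the second type.\\

\noindent{\bf Defects in row $\boldsymbol{0}$.}
Choose $\lceil H^5\rceil$ disjoint balls of radius $2$ in each $B(o_i,R/2)$. Given $X(0)$ outside such a ball, the partition function inside it is at least $1+z$. So the ball contains a point of $X(0)$ with conditional probability at least $1/2$. Given $X(0)$, select one point $q$ in each nonempty ball. Given also $Y(0)$ outside $B(q,1/4)$, the probability that $Y(0)$ meets $B(q,1/4)$ is at most $z4^{-d}\le1/2$.

Hence, over a sparse set, the numbers $|Z(0)\cap B(o_i,R/2)|$ dominate independent binomial variables with parameters $\lceil H^5\rceil$ and $1/4$. Each of these is below $H^4$ with probability at most $e^{-H}\le p$.\\

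\noindent{\bf Defects with little bad time.}
Suppose that $(i',j-1)$ is occupied for some $|i'-i|\le1$, and take the smallest such $i'$. Shift $I_j$ to $(0,T]$. Let $v(t)$ move from $o_{i'}$ to $o_i$ at constant speed, which is at most $R/T$. Let $\chi_t$ be the indicator that $X(t)$ or $Y(t)$ is bad at $o_i$, and put
\[
W_t=W(v(t),t),\qquad\beta_t=\int_0^t\chi_u\,\dd u,\qquad\theta_t=H^{-3}\exp\big(3\beta_t-(3b+1)t/T\big),\qquad E_t=e^{-\theta_tW_t}.
\]
Stop when $\beta_t=b$. Until then $\theta_t$ is within a constant factor of $H^{-3}$, and so $\theta_tR=o(1)$. Let $N_t=|Z(t)\cap B(v(t),R)|$. Since $N_t\le2(2R+1)^d$, we have $N_tR/T\le1$.

A point $q$ leaves $Z$ only if it dies, or if the other copy accepts a birth in $B(q,1/4)$. The total rate of these events is at most $1+z4^{-d}$, and each of them removes just one point from $Z$.

For $q\in Z\cap X$, let $G_q$ be the set of $y\in B(q)\cap\Fr(Y)$ with $\dist(y,X)\ge1/4$. Define $G_q$ symmetrically for $q\in Z\cap Y$. A birth in $G=\bigcup_{q\in Z}G_q$ is accepted by exactly one copy. It joins $Z$ and removes nothing from $Z$. Put $g_t=z\int_G\phi_{v(t)}\,\dd m$. Since $\theta_t\phi_v=o(1)$ and $\dot\theta_t/\theta_t\ge3\chi_t-\delta$, the drift of $E_t$ is at most
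\begin{equation}\label{eq:drift}
\theta_tE_t\Big[(1+2\delta-3\chi_t)W_t+\frac{N_tR}{T}-(1-\delta)g_t\Big].
\end{equation}
If $\chi_t=1$, this is at most $\theta_tE_t\le E_t$.

Suppose that $\chi_t=0$, and let $Z'\subseteq Z\cap B(v(t),R)$ have at most $H^{10}$ points. For $q\in Z'\cap X$, apply \eqref{eq:good} to the packing $Y$ at $x=q$, and argue symmetrically for $q\in Z'\cap Y$. Passing from $B(q)\cap\Fr(Y)$ to $G_q$ removes measure at most $\kappa$. Sets $G_q$ that belong to different copies are disjoint. Two that belong to the same copy share measure at most $\kappa$, by \eqref{eq:lens}. Since $zR(H^{10}+1)\kappa\le\delta/d$, we obtain
\[
g_t\ge(1+7\delta)\sum_{q\in Z'}\psi_{v(t)}(q).
\]
There are three cases.
\begin{itemize}
\item If $N_t\le H^{10}$, take $Z'=Z\cap B(v(t),R)$. As $R/T\le\delta/d$, the bracket in \eqref{eq:drift} is at most $[1+3\delta-(1-\delta)(1+7\delta)]\sum_{Z'}\psi_{v(t)}\le0$.
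\item If $N_t>H^{10}$ and $W_t\le H^9$, take $|Z'|=\lfloor H^{10}\rfloor$. The bracket is at most $2H^9+1-H^{10}/(2d)\le0$.
\item If $W_t>H^9$, then $\theta_tW_t\ge H^5$. So \eqref{eq:drift} is at most $2\theta_tW_te^{-\theta_tW_t}\le e^{-H}/T$.
\end{itemize}

It follows that the stopped process
\[
\big(E_t+e^{-H}\big)\exp(-t/T-\beta_t)
\]
is a positive supermartingale. It jumps only at births and deaths in $B(o_i,2R+1)$. Its initial value is at most $2e^{-H}$, because $W_0\ge H^4$. For a defect of the third type, $\theta_T\le H^{-3}/e$ and $W_T<H^4$, so its final value is at least $\exp(-H/e-1-b)$. The ratio of these values exceeds $e^{H/2}\ge1/p$. The product rule therefore gives the required bound for the third type. (For a site with no occupied neighbor in the previous row, use the constant process.)\\

If $X(t)=Y(t)$, then $Z$ is empty at all later times, and so row $\lceil t\rceil$ is vacant. By Lemma~\ref{lem:peierls}, this has probability at most $(t+2)p^{c_*n}$. Finally, $n\ge(\ell/(40R))^d$ and $\lambda\le H\ell^d/\gamma$. Thus $n$ is at least $\lambda$ times a positive constant depending only on $d$. \qed
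\end{appendices}

\end{document}
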